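\documentclass[11pt,tightenlines,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{problem}[theorem]{Problem}
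\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Mixing-Time Threshold for Learning via Dissipative Evolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson showed that local expectation values across a Lindbladian phase of matter on $n$ sites can be learned from $O(\log n)$ samples.
Their theorem requires mixing in logarithmic time and a compatibility condition between system sizes.
Without these, their bound is exponential in a power of the mixing time.
We determine how far the two requirements can be relaxed.
We consider finite-range Lindbladians on cubes in $\Z^D$ whose local terms and reference state, ancillas included, do not change with the cube, and we ask for a fixed precision at every parameter value.
Let $t_\times$ be the time at which the light cone becomes as wide as the cube.
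If every cube converges exponentially from the reference state after time $\theta t_\times$, for some $\theta<1$, then $O(\log n)$ samples suffice.
Neither compatibility nor a unique steady state is needed.
For every $\theta>1$ and every $D$, there are such families that require $2^{\Omega(n\log n)}$ samples, which is the worst possible.
This lower bound holds for the mean magnetisation, even if the learner chooses the parameters adaptively and measures its copies jointly.
Below the threshold, exponential convergence can be weakened to an error of $1/\log^{1+c}t$ at time $t$, but not to $1/\log t$.
Finally, if the initial state of the ancillas may depend on $n$, then even a family in the trivial phase can require $\exp(\Omega(\log^Dn\,\log\log n))$ samples.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Measurements on a few members of a family of many-body states can be enough to predict the local properties of all the others.
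Huang et al.\ proved this for gapped ground states \cite{HKT22}, using classical shadows \cite{HKP20}.
The number of samples was then reduced to logarithmic in the system size, for ground states in \cite{LHT23} and for ground and thermal states in \cite{ORSW23a}.

Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson \cite{ORSW23b} gave a dynamical version of these results, based on the definition of phase of Coser and P\'erez-Garc\'ia \cite{CPG19}.
Their states arise by evolving a reference state $\rho^*$ under a local Lindbladian $\cL(x)$ with $O(n)$ parameters, subject to
\begin{align}\label{Eq:Mixing}
 \norm{e^{t\cL(x)}(\rho^*)-\rho_\infty(x)}_1\le f(n)\,e^{-\gamma t}.
\end{align}
They prove two bounds.
The first assumes that $f(n)=\poly(n)$ and that the steady states of nested regions satisfy a \emph{compatibility condition}.
A local observable can then be learned to fixed precision from $O(\log n)$ samples.
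The second assumes no compatibility, allows any $f$, and costs a further factor $e^{\polylog f(n)}$.
As the authors point out, the second bound does not reduce to the first when $f$ is a polynomial.
This leaves two questions.
Is the compatibility condition needed?
And does learning really become gradually harder as the mixing time $\gamma^{-1}\log f(n)$ grows?

In this work we show that the answer to both is no, provided that systems of different sizes are pieces of one infinite system and all satisfy the mixing bound.
The sample complexity stays logarithmic for mixing times up to any fixed fraction $\theta<1$ of the \emph{light-crossing time}, which is of order $n^{1/D}$.
For any $\theta>1$ it can be $2^{\Omega(n\log n)}$, as large as that of a brute-force search over the parameters.
The first bound of \cite{ORSW23b} therefore extends from $f(n)=\poly(n)$ to $f(n)=\exp(cn^{1/D})$, and we find the critical value of $c$.
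We also show that the proviso cannot be dropped.
If the initial state of the ancillas may depend on $n$, the second bound of \cite{ORSW23b} is optimal at fixed precision, up to the constant in the exponent, for all mixing times from logarithmic to ballistic.

The closest earlier work on the positive side is by Cubitt, Lucia, Michalakis and P\'erez-Garc\'ia \cite{CLMPG15}.
For uniform families with a unique fixed point, they show that rapid mixing from all initial states makes local observables relax in a size-independent time, and they also treat some slower convergence rates.
Related results appear in \cite{KE13,KACR24} and, most recently, in \cite{SMBB26}.
Like these works, we compare a large system with a small one by a Lieb-Robinson bound.
In contrast to them, we need convergence from only one state, allow degenerate steady states, and reach the optimal time scale and constant.
The ballistic scale also appears in \cite{ARS26}, where phase coexistence is shown to force a mixing time at least linear in the diameter for standard Gibbs samplers.
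On the negative side, we know of no earlier superpolynomial lower bound in $n$ for the problem of \cite{ORSW23b}.
The hardness results of \cite{KZN26} concern a different task, that of learning a single state.

\medskip

Section~\ref{Sec:Setting} defines the families we study, and Section~\ref{Sec:Results} states the results.
Section~\ref{Sec:Outline} describes the learner and outlines the proofs.
Section~\ref{Sec:Relation} compares our hypotheses with those of \cite{ORSW23b} through examples, and Section~\ref{Sec:Conclusions} lists open questions.
Full proofs are in the Supplementary Material.

\section{Uniform Families and the Light-Crossing Time}
\label{Sec:Setting}

Each site of $\Z^D$ carries a primary qudit and an ancillary qudit, both of bounded dimension.
A \emph{cube of side $s$} is a translate of $\{1,\dots,s\}^D$.
Distances are measured in the $\ell_\infty$ norm, and $b_u(r)$ is the ball of radius $r$ around $u$.

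\begin{definition}[Uniform Family]\label{Def:Uniform}
A uniform family of range $r_0$ and strength $J$ assigns to every cube $Q$ a reference state $\rho^*_Q$ of all its qudits, and Lindbladians
\begin{align*}
 \cL_Q(x)=\sum_{u\in Q}\cL_{u,Q}(x_u),\qquad x\in[-1,1]^Q,
\end{align*}
with the following properties.
\begin{itemize}
 \item[(i)] $\cL_{u,Q}(x_u)$ is a Lindbladian supported on $b_u(r_0)\cap Q$, and depends on $Q$ only through this set.
 \item[(ii)] In diamond norm, $\cL_{u,Q}(x_u)$ is bounded by $J$ and is $J$-Lipschitz in $x_u$.
 \item[(iii)] If $Q\subseteq\Lambda$, then $\rho^*_Q$ is the marginal of $\rho^*_\Lambda$.
\end{itemize}
\end{definition}

\noindent Property (i) follows the notion of uniformity in \cite{CLMPG15}.
It allows \emph{open} boundary conditions, in which terms that do not fit inside $Q$ are dropped, and it also allows local boundary terms.
Property (iii) puts no restriction on the correlations of the reference state.
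Our uniformity is stronger than that of \cite{ORSW23b}, which constrains neither the ancillas nor the reference state.

We write $\rho_Q(x,t)=e^{t\cL_Q(x)}(\rho^*_Q)$ and always assume that the limit $\rho_Q(x,\infty)$ exists.
We call this limit the steady state, although $\cL_Q(x)$ may have others.
Convergence is measured by
\begin{align*}
 d_Q(t)=\sup_x\norm{\rho_Q(x,t)-\rho_Q(x,\infty)}_1,
\end{align*}
which is non-increasing in $t$.

\subsection{Light Cones}

A threshold with an exact constant has to refer to the speed at which information actually spreads.
Dissipative dynamics can have a drift, so we allow different speeds in the two directions.

\begin{definition}[Light Cone]\label{Def:Cone}
Let $v_-,v_+\ge0$ with $v=v_-+v_+>0$.
A uniform family has light cone $(v_-,v_+)$ if for every $\eta>0$ there are $C,\mu>0$ with the following property.
Let $T\ge0$, and let $A\subseteq Q\subseteq\Lambda$ be cubes such that
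\begin{align}\label{Eq:Cone}
 Q\supseteq\Lambda\cap\Big(A+\big[-(v_-+\eta)T,\,(v_++\eta)T\big]^D\Big).
\end{align}
Then for all $x$, all $t\le T$ and all observables $O$ supported on $A$,
\begin{align*}
 \norm{e^{t\cL^*_\Lambda(x)}(O)-e^{t\cL^*_Q(x)}(O)}\le C|A|\,e^{-\mu T}\norm{O}.
\end{align*}
The \emph{light-crossing time} of a cube of side $s$ is $t_\times=s/v$.
\end{definition}

\noindent Every uniform family has the light cone $(v_{\rm LR},v_{\rm LR})$ given by the Lieb-Robinson bound (Lemma~\ref{Lemma:LR}).
For a symmetric cone, $t_\times$ is the time a signal needs to travel from the boundary to the centre.

\begin{condition}[$\theta$-Mixing]\label{Cond:Theta}
A uniform family with light cone $(v_-,v_+)$ is $\theta$-mixing if there are $K,\gamma>0$ such that, for all $s$, every cube $Q$ of side $s$ satisfies
\begin{align*}
 d_Q(t)\le K e^{-\gamma(t-\theta s/v)}\qquad\text{for all }t\ge0.
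\end{align*}
\end{condition}

\noindent This is Eq.~\eqref{Eq:Mixing} with $f(n)=K\exp(\gamma\theta n^{1/D}/v)$.
If Eq.~\eqref{Eq:Mixing} holds on all cubes with $\log f(n)=o(n^{1/D})$, the family is $\theta$-mixing for every $\theta>0$.

\section{Main Results}
\label{Sec:Results}

Fix a cube $\Lambda$ with $n=s^D$ sites and a constant $k$.
We study the prediction task of \cite{ORSW23b}.

\begin{problem}[Learning a Family of States]\label{Problem}
Let $O=\sum_iO_i$, where each $O_i$ acts on the primary qudits of a cube of side $k$, and let $F_O(x,t)=\tr[O\rho_\Lambda(x,t)]$.
A sample is a point $(x,t)$ together with one copy of the primary system of $\rho_\Lambda(x,t)$.
Given $\epsilon,\delta\in(0,1/2)$, use $N$ samples to output $\hat F_O$ such that, with probability at least $1-\delta$,
\begin{align*}
 \sup_{x,t}|\hat F_O(x,t)-F_O(x,t)|\le\epsilon\sum_i\norm{O_i}.
\end{align*}
In the \emph{general} version $t$ ranges over $[0,\infty]$.
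In the \emph{steady state} version only $t=\infty$ has to be predicted.
\end{problem}

Our upper bounds hold for both versions and use a \emph{passive} learner.
It receives uniformly random $x$, with $t=\infty$ in the steady state version and $t$ uniform on a suitable interval in the general version.
It measures single sites, and it knows only the constants in the hypotheses.

Our lower bounds take $\Lambda=[-L,L]^D$ and $\delta=1/3$, and require only the steady states to be predicted.
Except in Proposition~\ref{Prop:Chain}, they hold for \emph{active} learners.
These choose each $x$ and each $t\in[0,\infty]$ adaptively, and have unlimited quantum memory and computing power.

\subsection{Learning Below the Threshold}

\begin{theorem}[Learning Below the Light-Crossing Time]\label{Theorem:Below}
Consider a uniform family with light cone $(v_-,v_+)$, and let $0<\theta<1$.
\begin{itemize}
 \item[(a)] If the family is $\theta$-mixing, a passive learner solves Problem~\ref{Problem} with
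 \begin{align*}
  N=\log(n/\delta)\,e^{O(\log^{D+1}(1/\epsilon))}.
 \end{align*}
 \item[(b)] Suppose instead that $d_Q(t)\le\Delta(t)$ whenever $Q$ has side $s$ and $t\ge\theta s/v$, where $\Delta$ is non-increasing and $\int^\infty\Delta(t)\,dt/t<\infty$.
 Then $N=C_\epsilon\log(n/\delta)$ suffices, with $C_\epsilon$ independent of $n$.
 \item[(c)] The conclusion of (b) also holds if every $\cL_Q(x)$ has a unique steady state and mixing time at most $\theta s/v+K$, for a constant $K$.
 Here the mixing time is the usual one, to trace distance $1/4$ from the worst initial state.
\end{itemize}
\end{theorem}

\noindent For comparison, without compatibility the bound of \cite{ORSW23b} is superpolynomial when $f(n)=\poly(n)$, and is $\exp(\widetilde O(n^{\alpha D}))$ when $f(n)=\exp(n^\alpha)$ with $\alpha<1/D$.
For uniform families, part (a) gives $O(\log n)$ in both cases.

\subsection{Hardness Above the Threshold}

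\begin{theorem}[Hardness Above the Light-Crossing Time]\label{Theorem:Above}
Let $D\ge1$, and let $(v_-,v_+)$ be $(1,0)$ or $(1,1)$.
There is a class of uniform families with this light cone, all with the same constants, such that:
\begin{itemize}
 \item[(a)] the primary qudits are qubits, the generators are affine in $x$, and the reference state is a known pure product state;
 \item[(b)] the families are $\theta$-mixing for every $\theta>1$, with $K$ and $\gamma$ depending only on $\theta$ and $D$;
 \item[(c)] every active learner needs $N=2^{\Omega(n\log n)}$ samples to predict $O=\frac1n\sum_u\ket1\!\bra1_u$ to precision $\epsilon_D=128^{-D}/(5D)$.
\end{itemize}
The class with cone $(1,0)$ has open boundary conditions, and the class with cone $(1,1)$ uses boundary terms.
Conversely, for any fixed $\theta,\epsilon,\delta$, a passive learner can learn every $\theta$-mixing family from $2^{O(n\log n)}$ samples.
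\end{theorem}

\noindent The lower bound survives if the learner also receives the ancillas of its steady state samples.
If the sample points are not chosen adaptively, the learner may receive the ancillas at all times.

These families are not translation invariant and have many steady states.
A simpler example shows that exponential hardness needs neither feature, and that the constant in Theorem~\ref{Theorem:Below}(c) is also optimal.

\begin{proposition}[A Gapped Boundary-Driven Chain]\label{Prop:Chain}
There are two uniform families on a qubit chain, with light cone $(1,0)$ and translation invariant bulk terms $\cL_u(\cdot)$, such that every $\cL_Q(x)$ has a unique steady state, spectral gap at least $1$, and mixing time at most $s+2\sqrt s$.
A learner that receives uniformly random $x$ needs $2^n/6$ samples to predict a single-site observable to precision $1/3$ for both families.
\end{proposition}

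\subsection{The Remaining Hypotheses}

Theorem~\ref{Theorem:Below}(b) allows $\Delta(t)=O(1/\log^{1+c}t)$ for any $c>0$.
It fails for $c=0$, however small $\theta$ is.

\begin{theorem}[The Accuracy Requirement]\label{Theorem:Accuracy}
There is a class of uniform families on open chains, with light cone $(1,0)$ and a product reference state, with two properties.
For every $\theta>0$ we have $d_Q(t)\le C_\theta/\log(2+t)$ whenever $t\ge\theta s$.
For every fixed $\epsilon<1/3$, an active learner needs $\exp(\Omega(n^{1-3\epsilon}))$ samples to predict a single-site observable to precision $\epsilon$.
\end{theorem}

Lastly, we drop property (iii) of Definition~\ref{Def:Uniform} for the ancillas.
The gradual growth in the slow mixing bound of \cite{ORSW23b} then does occur.

\begin{theorem}[Size-Dependent Ancilla States]\label{Theorem:Size}
Let $n\le f(n)\le\exp(n^{1/D})$ and $T_f=\log f(n)$.
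Keep the generators and the primary reference state of the class with cone $(1,0)$ in Theorem~\ref{Theorem:Above}.
For each large $n$ there is a product state of the ancillas such that $d_\Lambda(t)\le f(n)e^{-t/2}$, and such that predicting a single-site observable to precision $1/5$ has sample complexity
\begin{align*}
 N=\exp\big(\Theta(T_f^D\log T_f)\big)
\end{align*}
for passive and active learners alike.
For $f(n)=n$, all the steady states lie in the Lindbladian phase of $\ket0^{\otimes n}$, and $N=\exp(\Theta(\log^Dn\,\log\log n))$.
\end{theorem}

\noindent The last bound is superpolynomial even for $D=1$.
Some hypothesis beyond membership of a Lindbladian phase is therefore necessary for efficient learning.

\section{The Learner and an Outline of the Proofs}
\label{Sec:Outline}

\subsection{The Learner}

We use the local averaging estimator of \cite{ORSW23a,ORSW23b}.
To predict $O_i$ at a point $x$, it averages the classical shadows of those samples whose parameters are close to $x$ near the support of $O_i$.
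Suppose that local expectation values hardly change after some time $T$.
Then only parameters within distance about $v_{\rm LR}T$ matter, and the cost at fixed precision is $\exp(O(T^D\log T))\log n$.
The issue is whether $T$ can be chosen independently of $n$.

\subsection{Outline of the Proofs}

\noindent\textbf{Comparing Two Times:} \
The argument in \cite{ORSW23b} compares the steady state of $\Lambda$ with that of a smaller region.
For this, the smaller system has to relax from the steady state of the larger one, which is what compatibility provides.
We avoid comparing steady states.
Instead, we compare the large system with itself at two times $t$ and $\lambda t$, for a constant $\lambda>1$.
Until time $\lambda t$, a local observable cannot distinguish $\Lambda$ from a cube of side about $v\lambda t$.
If $\theta\lambda<1$, that cube has already converged at time $t$.
The expectation value in $\Lambda$ is thus almost constant on $[t,\lambda t]$.
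We sum these changes over the times $t,\lambda t,\lambda^2t,\dots$, using a different cube for each.

\medskip
\noindent\textbf{Testing a Password in One Crossing:} \
For the lower bound, tokens travel across the system along parallel tracks.
At each of $\Omega(n)$ sites, a passing token tests whether $x_u$ is close to a hidden number $a_u$.
The results are merged along a tree.
If every test was passed, a second tree flips $\Omega(n)$ primary qubits.
Every step advances the first coordinate by one, so the process ends after one light-crossing time, up to lower-order fluctuations.
This remains true in cubes that contain only part of the device.

\medskip
\noindent\textbf{Repeating the Test Without Slowing Down:} \
One token per track would give a bound of $2^{\Omega(n)}$.
We send $m=n^{\Omega(1)}$ well-separated tokens down each track, which narrows the accepted range of each $x_u$ to $O(m^{-1/2})$.
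Tokens never wait for one another, and a collision counts as a failed test.
A guess is then accepted with probability $2^{-\Omega(n\log n)}$, and a rejected guess leaves no trace in the steady state.

\section{Relation to the Lindbladian Definition of Phase}
\label{Sec:Relation}

\subsection{The Compatibility Condition}

Roughly, compatibility \cite[Condition II.2]{ORSW23b} says the following for regions $A\subset R\subset W$.
If one prepares the steady state of $W$ and then runs the dynamics of $R$, the marginal on $A$ converges rapidly to that of the steady state of $R$.
Its role is to imply local rapid mixing \cite[Condition II.3]{ORSW23b}.
For uniform families, Remark~\ref{Remark:Poly} obtains local rapid mixing directly from Eq.~\eqref{Eq:Mixing} with $f(n)=\poly(n)$.

Compatibility can fail for simple dynamics.
Start with an empty chain, and deposit a dimer on each empty pair $\{u,u+1\}$ at rate $2+x_u$, with no dynamics outside the chosen region.
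Nothing changes once every bond has made one attempt, so $d_Q(t)\le2se^{-t}$.
In the final state of $R=\{-1,0,1\}$ the origin is always covered.
In the final state of $W=\{-2,\dots,2\}$ it is empty with positive probability, and the dynamics of $R$ never fills it.
So compatibility fails, while Theorem~\ref{Theorem:Below}(a) applies.

\subsection{Long-Range Correlated Reference States}

Long-range correlations can slow down mixing without making learning hard.
Consider a chain of bits in which the bit at $u$ flips from $1$ to $0$ at rate $2+x_u$ if its left neighbour is $0$.
In the reference state, let the zeros form a stationary renewal process whose gaps exceed $j$ with probability $\Theta(j^{-\alpha})$, where $\alpha>1$.
The longest run of ones has length of order $n^{1/\alpha}$, so convergence takes polynomial time.
A union bound over the runs gives $d_Q(t)=O(st^{-\alpha})$.
Hence Theorem~\ref{Theorem:Below}(b) applies with $\Delta(t)=O(t^{1-\alpha})$.

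Critical ground states of finite systems are generally not marginals of one another, but their local marginals are expected to converge as a power of the size.
Proposition~\ref{Prop:Periodic} shows that such convergence suffices for translation invariant families on tori with $f(n)=\poly(n)$.

\section{Conclusions and Discussion}
\label{Sec:Conclusions}

For uniform families, the worst-case sample complexity jumps from $O(\log n)$ to $2^{\Theta(n\log n)}$ as the mixing time passes the light-crossing time.
Below that time, the mixing bounds of the small systems control local relaxation in the large one.
Above it, a local observable can depend sensitively on a constant fraction of all the parameters.
The threshold is a worst-case statement, and a particular family that mixes more slowly may still be easy to learn.

\subsection{Open Questions}

\noindent\textbf{The Critical Window.}
We do not settle the case $\theta=1$.
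The chain of Proposition~\ref{Prop:Chain} is hard with mixing time $t_\times+O(\sqrt s)$, and we do not know the true width of the transition.

\medskip
\noindent\textbf{Detailed Balance.}
Our hard families rely on directed transport, which is also the mechanism behind slow relaxation at constant gap in \cite{HNHU21}.
It would be interesting to know whether the threshold lies at longer times for generators that satisfy detailed balance.

\medskip
\noindent\textbf{Noise.}
Our constructions are not protected against noise.
Does exponential hardness still begin at $\theta=1$ if every site is depolarised at a constant rate?

\begin{thebibliography}{CLMPG15}

\bibitem[ARS26]{ARS26}
A.~Artymowicz, M.~Ragone, and S.~O. Scalet.
\newblock Slowdowns from phase coexistence for quasi-local quantum Gibbs samplers.
\newblock arXiv:2612.39095, 2026.

\bibitem[BBBV97]{BBBV97}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
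\newblock Strengths and weaknesses of quantum computing.
\newblock {\em SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem[CLMPG15]{CLMPG15}
T.~S. Cubitt, A.~Lucia, S.~Michalakis, and D.~P\'erez-Garc\'ia.
\newblock Stability of local quantum dissipative systems.
\newblock {\em Communications in Mathematical Physics}, 337(3):1275--1315, 2015. arXiv:1303.4744.

\bibitem[CPG19]{CPG19}
A.~Coser and D.~P\'erez-Garc\'ia.
\newblock Classification of phases for mixed states via fast dissipative evolution.
\newblock {\em Quantum}, 3:174, 2019.

\bibitem[Gar93]{Gar93}
C.~W. Gardiner.
\newblock Driving a quantum system with the output field from another driven quantum system.
\newblock {\em Physical Review Letters}, 70:2269, 1993.

\bibitem[Har78]{Har78}
T.~E. Harris.
\newblock Additive set-valued Markov processes and graphical methods.
\newblock {\em Annals of Probability}, 6(3):355--378, 1978.

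\bibitem[HKP20]{HKP20}
H.-Y. Huang, R.~Kueng, and J.~Preskill.
\newblock Predicting many properties of a quantum system from very few measurements.
\newblock {\em Nature Physics}, 16:1050--1057, 2020.

\bibitem[HKT+22]{HKT22}
H.-Y. Huang, R.~Kueng, G.~Torlai, V.~V. Albert, and J.~Preskill.
\newblock Provably efficient machine learning for quantum many-body problems.
\newblock {\em Science}, 377(6613), 2022.

\bibitem[HNHU21]{HNHU21}
T.~Haga, M.~Nakagawa, R.~Hamazaki, and M.~Ueda.
\newblock Liouvillian skin effect: slowing down of relaxation processes without gap closing.
\newblock {\em Physical Review Letters}, 127:070402, 2021.

\bibitem[KACR24]{KACR24}
J.~Kochanowski, \'A.~M. Alhambra, \'A.~Capel, and C.~Rouz\'e.
\newblock Rapid thermalization of dissipative many-body dynamics of commuting Hamiltonians.
\newblock arXiv:2404.16780, 2024.

\bibitem[KE13]{KE13}
M.~J. Kastoryano and J.~Eisert.
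\newblock Rapid mixing implies exponential decay of correlations.
\newblock arXiv:1303.6304, 2013.

\bibitem[KWE13]{KWE13}
M.~J. Kastoryano, M.~M. Wolf, and J.~Eisert.
\newblock Precisely timing dissipative quantum information processing.
\newblock {\em Physical Review Letters}, 110:110501, 2013.

\bibitem[KZN+26]{KZN26}
T.~A. Kumar, Y.~Zou, A.-R. Negari, R.~G. Melko, and T.~H. Hsieh.
\newblock Unlearnable phases of matter.
\newblock arXiv:2602.11262, 2026.

\bibitem[LHT+23]{LHT23}
L.~Lewis, H.-Y. Huang, V.~T. Tran, S.~Lehner, R.~Kueng, and J.~Preskill.
\newblock Improved machine learning algorithm for predicting ground state properties.
\newblock arXiv:2301.13169, 2023.

\bibitem[NVZ11]{NVZ11}
B.~Nachtergaele, A.~Vershynina, and V.~A. Zagrebnov.
\newblock Lieb-Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics.
\newblock {\em Contemporary Mathematics}, 552:161--175, 2011.

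\bibitem[ORSW23a]{ORSW23a}
E.~Onorati, C.~Rouz\'e, D.~Stilck Fran\c{c}a, and J.~D. Watson.
\newblock Efficient learning of ground \& thermal states within phases of matter.
\newblock arXiv:2301.12946, 2023.

\bibitem[ORSW23b]{ORSW23b}
E.~Onorati, C.~Rouz\'e, D.~Stilck Fran\c{c}a, and J.~D. Watson.
\newblock Provably efficient learning of phases of matter via dissipative evolutions.
\newblock arXiv:2311.07506, 2023.

\bibitem[Pou10]{Pou10}
D.~Poulin.
\newblock Lieb-Robinson bound and locality for general Markovian quantum dynamics.
\newblock {\em Physical Review Letters}, 104:190401, 2010.

\bibitem[SMBB26]{SMBB26}
\v{S}.~\v{S}m\'id, R.~Meister, M.~Berta, and R.~Bondesan.
\newblock Constant-time equilibration of observables under rapid Lindbladian dynamics.
\newblock arXiv:2608.28451, 2026.

\end{thebibliography}

\clearpage
\appendix

\section*{Supplementary Material}

\section{Notation and Toolbox}

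We write $\norm{\cdot}$ for the operator norm, $\frac12\norm{\rho-\sigma}_1$ for the trace distance, and $\cL^*$ for the generator in the Heisenberg picture.
Implicit constants may depend on $D$, $k$, the local dimension and the constants in the hypotheses, but never on the cube or on $x$.

Let $\Gamma_j$ denote a sum of $j$ independent exponential random variables of mean one.
Markov's inequality applied to $e^{\gamma\Gamma_j}$ gives
\begin{align}\label{Eq:Gamma}
 \Pr[\Gamma_j>t]\le(1-\gamma)^{-j}e^{-\gamma t},\qquad0<\gamma<1.
\end{align}

We use the following standard consequence of the dissipative Lieb-Robinson bound \cite{Pou10,NVZ11}.

\begin{lemma}[Lieb-Robinson Bound, see Lemma 5.5 of \cite{CLMPG15}]\label{Lemma:LR}
There are $C_0,\mu_0,v_{\rm LR}>0$, depending only on $D,r_0,J$, with the following property.
Let $\cL$ and $\cL'$ be local Lindbladians of range $r_0$ and strength $J$ whose terms agree at all sites within distance $R$ of $A$.
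Then for every $O$ supported on $A$,
\begin{align*}
 \norm{e^{t\cL^*}(O)-e^{t\cL'^*}(O)}\le C_0|A|\norm{O}\,e^{-\mu_0(R-v_{\rm LR}t)}.
\end{align*}
\end{lemma}

The lower bounds use a hybrid argument, as for unstructured search \cite{BBBV97}.

\begin{lemma}[Replacing the Samples]\label{Lemma:Hybrid}
Let $\rho(x,t)$ and $\sigma(x,t)$ be states at trace distance at most $P(x)$ for all $x,t$.
Run an active learner with $N$ samples, once on $\rho$ and once on $\sigma$.
The total variation distance between the two outputs is at most $\sum_{i=1}^N\E[P(x^i)]$, where $x^i$ is the $i$th parameter vector requested in the run on $\sigma$.
\end{lemma}
\begin{proof}
In experiment $i$, answer the first $i$ requests with $\sigma$ and the others with $\rho$.
Experiments $i-1$ and $i$ agree with the run on $\sigma$ up to and including the $i$th request.
They then supply states at trace distance at most $P(x^i)$, and afterwards apply the same operations.
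Their outputs thus differ by at most $\E[P(x^i)]$.
Summing over $i$ proves the claim.
\end{proof}

\section{Learning Below the Light-Crossing Time}

Throughout this section, $O$ is an observable with $\norm O\le1$ supported on a cube $A\subseteq\Lambda$ of side $k$.
When $x$ is fixed, we write $O_Q(t)=e^{t\cL_Q^*(x)}(O)$ and $F(t)=F_O(x,t)$.

\begin{definition}[Settling Time]
We call $T\ge1$ an $\epsilon$-settling time of $\Lambda$ if $|F(t)-F(T)|\le\epsilon/4$ for all $t\in[T,\infty]$, all $x$ and all such $O$.
\end{definition}

\subsection{Size-Independent Settling Times}

\begin{lemma}[Comparison with a Smaller Cube]\label{Lemma:Compare}
Fix $\eta>0$, and let $C,\mu$ be as in Definition~\ref{Def:Cone}.
For every $T\ge0$ there is a cube $Q$ with $A\subseteq Q\subseteq\Lambda$, of side at most $k+(v+2\eta)T$, such that for all $t\le t'\le T$,
\begin{align}
 \norm{O_\Lambda(t)-O_Q(t)}&\le C|A|e^{-\mu T},\label{Eq:Compare_Op}\\
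 |F(t')-F(t)|&\le2d_Q(t)+2C|A|e^{-\mu T}.\label{Eq:Compare}
\end{align}
\end{lemma}
\begin{proof}
The right-hand side of Eq.~\eqref{Eq:Cone} is a box in $\Lambda$ whose longest side is at most $k+(v+2\eta)T$.
Extend its other sides within $\Lambda$ to the same length, and call the resulting cube $Q$.
Then Eq.~\eqref{Eq:Compare_Op} is the light cone bound.
By Definition~\ref{Def:Uniform}(iii), $\tr[O_Q(t)\rho^*_\Lambda]=\tr[O\rho_Q(x,t)]$.
Hence both $F(t)$ and $F(t')$ lie within $d_Q(t)+C|A|e^{-\mu T}$ of $\tr[O\rho_Q(x,\infty)]$.
\end{proof}

\begin{proposition}[Local Relaxation]\label{Prop:Settle}
Under any of the three hypotheses of Theorem~\ref{Theorem:Below}, there is an $\epsilon$-settling time that does not depend on $\Lambda$.
Under hypothesis (a) it is $O(\log(1/\epsilon))$.
\end{proposition}
\begin{proof}
We begin with (b).
Since $\theta<1$, we can choose $\eta>0$ and $\lambda>1$ such that
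\begin{align*}
 \kappa\coloneqq\theta\lambda(v+2\eta)/v<1.
\end{align*}
Let $t\ge t_0\coloneqq k/(v(1-\kappa))$, and apply Lemma~\ref{Lemma:Compare} with $T=\lambda t$.
The side $s_Q$ of the resulting cube satisfies $\theta s_Q/v\le k/v+\kappa t\le t$.
Therefore $d_Q(t)\le\Delta(t)$, and
\begin{align*}
 |F(t')-F(t)|\le2\Delta(t)+2C|A|e^{-\mu t}\qquad\text{for }t\le t'\le\lambda t.
\end{align*}
Apply this at the times $\lambda^jt$ and sum.
For every $t'\in[t,\infty]$ we obtain
\begin{align}\label{Eq:Telescope}
 |F(t')-F(t)|\le2\sum_{j\ge0}\Delta(\lambda^jt)+2C|A|\sum_{j\ge0}e^{-\mu\lambda^jt}.
\end{align}
As $\Delta$ is non-increasing, the first sum is at most $\Delta(t)+(\log\lambda)^{-1}\int_t^\infty\Delta(y)\,dy/y$.
The right-hand side of Eq.~\eqref{Eq:Telescope} thus tends to zero as $t\to\infty$, and it does not depend on $\Lambda$, $x$ or $O$.

For (a), pick $\theta'\in(\theta,1)$.
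If $t\ge\theta's_Q/v$, Condition~\ref{Cond:Theta} gives $d_Q(t)\le Ke^{-\gamma(1-\theta/\theta')t}$.
So (b) holds with $\theta'$ and an exponentially decaying $\Delta$, and Eq.~\eqref{Eq:Telescope} is $O(e^{-ct})$ for some $c>0$.

For (c), let $\osc(X)$ be the difference between the largest and smallest eigenvalues of a Hermitian operator $X$.
After one mixing time, any two states are at trace distance at most $1/2$.
Heisenberg evolution for at least one mixing time therefore reduces $\osc$ by at least a factor of two.
Choose $\eta$ with $\theta'\coloneqq\theta(v+2\eta)/v<1$, and set $\lambda=2/(1-\theta')$.
Let $t\ge t_0\coloneqq k/v+K$, and take $Q$ from Lemma~\ref{Lemma:Compare} with $T=\lambda t$.
Its mixing time is at most $t_0+\theta'\lambda t\le(\lambda-1)t$.
Hence $\osc(O_Q(\lambda t))\le\frac12\osc(O_Q(t))$.
By Eq.~\eqref{Eq:Compare_Op}, the function $g(t)=\osc(O_\Lambda(t))$ satisfies
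\begin{align*}
 g(\lambda t)\le\tfrac12g(t)+3C|A|e^{-\mu t}.
\end{align*}
Since $g\le2$ and $\sum_j2^je^{-\mu\lambda^jt_0}<\infty$, iteration gives $g(\lambda^jt_0)=O(2^{-j})$.
For $t'\ge t$, both $F(t')$ and $F(t)$ are expectation values of $O_\Lambda(t)$, so $|F(t')-F(t)|\le g(t)$.
\end{proof}

\begin{remark}\label{Remark:Poly}
Suppose that $d_Q(t)\le\poly(|Q|)e^{-\gamma t}$ for all cubes.
Then Eq.~\eqref{Eq:Compare} with $T=2t$ is at most $\poly(k+t)e^{-ct}$ for all $k$ and all $t\ge1$.
Summing over the times $2^jt$ gives $|F(t)-F(\infty)|\le\poly(|A|)e^{-c't}$ for cubes $A$ of any size.
This is the local rapid mixing bound used in \cite{ORSW23b}.
\end{remark}

\subsection{From Settling Times to Sample Complexity}

The next proposition is the covering argument of \cite{ORSW23a,ORSW23b}, arranged so that it needs only a settling time.
It concerns a single system and does not use Definition~\ref{Def:Uniform}(iii).

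\begin{proposition}[Learning from a Settling Time]\label{Prop:Learn}
Let $T$ be an $\epsilon$-settling time of $\Lambda$, and let $V=\min\{n,(T+\log(1/\epsilon))^D\}$.
A passive learner solves either version of Problem~\ref{Problem}, for all $O$ simultaneously, with
\begin{align*}
 N=\log(n/\delta)\,(VT/\epsilon)^{O(V)}.
\end{align*}
In the general version, the sample times are uniform on $[0,T]$.
\end{proposition}
\begin{proof}
By linearity it suffices to treat all $O$ of norm at most one on all cubes $A$ of side $k$.
Let $B$ be the set of sites of $\Lambda$ within distance $R=v_{\rm LR}T+\mu_0^{-1}\log(16C_0|A|/\epsilon)$ of $A$.
Then $|B|=O(V)$.
For $t,t'\le T$ we have
\begin{align}\label{Eq:Modulus}
 |F_O(x,t)-F_O(x',t')|\le\frac\epsilon{16}+JT|B|\max_{u\in B}|x_u-x'_u|+J(k+2r_0)^D|t-t'|.
\end{align}
The first term accounts for changing the parameters outside $B$, by Lemma~\ref{Lemma:LR}.
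The second accounts for changing those inside $B$, by Duhamel's formula.
The third follows from $\partial_tF_O=\tr[\cL_\Lambda^*(O)\rho_\Lambda(x,t)]$.

Divide $[-1,1]^B\times[0,T]$ into $M$ equal cells with sides of length $\Theta(\epsilon/(VT))$, small enough that Eq.~\eqref{Eq:Modulus} is at most $\epsilon/8$ within a cell.
Then $M=(VT/\epsilon)^{O(V)}$.
In the steady state version we omit the time coordinate.
By the definition of $T$, the function $F_O(\cdot,\infty)$ then varies by at most $5\epsilon/8$ within a cell.

Measure every site of every sample with a fixed informationally complete measurement.
Linear inversion turns each outcome into an unbiased estimate of that sample's marginal on $A$, with entries of size $O(1)$ \cite{HKP20}.
Average these estimates over the samples in each cell.

Let $q$ be a large constant times $\epsilon^{-2}\log(nM/\delta)$, and let $N=2Mq$, where $M$ is now the largest number of cells over all $A$.
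By the Chernoff bound, with probability at least $1-\delta/2$ every cell of every $A$ receives at least $q$ samples.
Given the sample points, the estimates from different samples are independent.
By Hoeffding's inequality, with probability at least $1-\delta/2$ every cell average is within $\epsilon/4$ of its expectation in trace norm.

To predict at $(x,t)$, evaluate $O$ on the average of the cell that contains $(x|_B,\min\{t,T\})$.
The error is at most $\epsilon/4+\epsilon/8+\epsilon/4$.
In the steady state version it is at most $5\epsilon/8+\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem:Below}]
Combine Propositions~\ref{Prop:Settle} and~\ref{Prop:Learn}.
In all three cases $T$ and $V$ are bounded independently of $n$.
In case (a), $V=O(\log^D(1/\epsilon))$ and $\log(VT/\epsilon)=O(\log(1/\epsilon))$.
\end{proof}

\subsection{Periodic Systems with Converging Reference States}

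\begin{proposition}[Power-Law Finite-Size Corrections]\label{Prop:Periodic}
Let the terms $\cL_u(\cdot)$ be translates of one finite-range term satisfying Definition~\ref{Def:Uniform}(ii).
Place them on tori of all large sides $s$, with translation invariant reference states $\rho^*_s$.
Suppose that there are $K,\alpha,\beta,\gamma>0$ such that:
\begin{itemize}
 \item[(i)] Eq.~\eqref{Eq:Mixing} holds on the torus of side $s$, for all $x$, with $f=Ks^\beta$;
 \item[(ii)] for $2w\le s\le s'$, the marginals of $\rho^*_s$ and $\rho^*_{s'}$ on a cube of side $w$ differ by at most $Kw^\beta s^{-\alpha}$ in trace norm.
\end{itemize}
Then the conclusion of Theorem~\ref{Theorem:Below}(a) holds.
\end{proposition}
\begin{proof}
Let the system have side $s'$.
Let $t$ exceed a large constant, let $t'\in[t,2t]$, and set $s=\lceil e^{\gamma t/(2\beta)}\rceil$.
If $s'\le s$, then (i) gives $|F(t')-F(t)|=O(e^{-\gamma t/2})$.

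Otherwise, let $W$ be the cube of sites within distance $3v_{\rm LR}t+r_0$ of $A$.
Its side is $w=O(t)$, so $2w\le s$.
Copy the parameters in $W$ to the torus of side $s$, and choose the others arbitrarily.
By Lemma~\ref{Lemma:LR}, on either torus and up to time $2t$, the evolution of $O$ is within $O(e^{-\mu_0v_{\rm LR}t})$ of its evolution under the terms supported in $W$.
Use (ii) to pass to the smaller torus, and apply (i) there.
This gives
\begin{align*}
 |F(t')-F(t)|=O\big(e^{-\mu_0v_{\rm LR}t}+t^\beta s^{-\alpha}+e^{-\gamma t/2}\big)=O(e^{-ct}).
\end{align*}
Summing over the times $2^jt$ yields a settling time $O(\log(1/\epsilon))$.
The proof of Proposition~\ref{Prop:Learn} applies on a torus without change.
\end{proof}

\section{Lower Bounds}

\subsection{Cascades}

All our examples pass information in prescribed directions, in the spirit of cascaded open systems \cite{Gar93}.
Sequencing operations by a chain of dissipative steps is also the idea behind the timers of \cite{KWE13,CPG19}.

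Divide each site into a bounded number of \emph{registers}.
A \emph{gate} $g$ has one source register and a set of target registers.
Its channel $\cE_g$ measures the source in the standard basis.
Depending on the outcome, it then applies a separate channel to the source and to each target.
A \emph{cascade} is a Lindbladian of the form
\begin{align*}
 \cL=\sum_g\big(\cE_g-\operatorname{id}-i[H_g,\,\cdot\,]\big),
\end{align*}
where the Hamiltonian $H_g$ acts on the source of $g$ only.
If a gate does not fit inside a cube, its whole term is dropped, including $H_g$.
We draw a directed edge from the source of each gate to each of its targets.
The \emph{displacement} of an edge is the site of its target minus the site of its source.

We use the graphical representation of such dynamics \cite{Har78}.
Give each gate an independent Poisson clock of rate one.
Evolve under $\sum_gH_g$, and apply $\cE_g$ whenever the clock of $g$ rings.
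By the Dyson series, the average of this random channel is $e^{t\cL}$.
A \emph{trajectory} is the evolution conditioned on the clocks and on all measurement outcomes and random choices.

\begin{lemma}[Light Cone of a Cascade]\label{Lemma:Cascade}
Consider a uniform family of cascades in which at most $\poly(j)$ self-avoiding directed paths of length $j$ end at any register.
If all displacements lie in $\{0,1\}^D$, the family has light cone $(1,0)$.
If they lie in $\{-1,0,1\}^D$, it has light cone $(1,1)$.
\end{lemma}
\begin{proof}
Fix the clocks and evolve $O$ in the Heisenberg picture on $\Lambda$.
The Hamiltonians do not enlarge its support.
The map $\cE_g^*$ can add only the source of $g$ to the support, and only if the support already contains a target of $g$.
So a register can enter the support only if some directed path leads from it to $A$ with gates that ring in chronological order.
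By erasing loops we may take this path to be self-avoiding, so that its gates are distinct.

Let $j=\lceil(1+\eta/2)T\rceil$.
The probability that $j$ given distinct gates ring in order by time $t\le T$ is at most $\Pr[\Gamma_j\le T]\le e^{-c_\eta T}$, for some $c_\eta>0$.
By a union bound, outside an event of probability $O(|A|e^{-c_\eta T/2})$, no path of length $j$ ending in $A$ does so.
The support then stays within $A+[-j,0]^D$ in the first case, and within $A+[-j,j]^D$ in the second.

If $\eta T/2\ge2r_0+1$, then Eq.~\eqref{Eq:Cone} shows that $Q$ contains every site of $\Lambda$ within distance $2r_0$ of this set.
All terms that touch the set are therefore the same for $Q$ and $\Lambda$.
With common clocks, the two evolved operators are equal outside the exceptional event, and averaging gives the required bound.
Smaller values of $T$ are covered by increasing $C$.
\end{proof}

\subsection{The Password Machine}

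Let $r$ be a large integer, and set $m=\lfloor r^{1/4}\rfloor$ and $w=\lfloor r^{3/4}\rfloor$.
We define a cascade $G_r$ inside $[0,4r)^D$, with one register per site.
It depends on a password $a\in[-1,1]^{r^D}$ and a bit $b$.
Write sites as $(h,y)$, with \emph{level} $h\in\Z$ and $y\in\Z^{D-1}$.
Let $\mathbf 1=(1,\dots,1)\in\Z^{D-1}$, and take minima and maxima coordinatewise.
For $D=1$ the coordinate $y$ is absent.

\medskip
\noindent\textbf{Geometry.}
There are three kinds of sites.
\begin{itemize}
 \item \emph{Track sites} are $(h,y)$ with $0\le h<2r$ and $y\in\{0,\dots,r-1\}^{D-1}$.
 The successor of $(h,y)$ is $(h+1,y)$.
 The $r^D$ track sites with $h\ge r$ are the \emph{test sites}, and they index the entries of $a$.
 \item \emph{Funnel sites} are $(2r+j,y)$ with $0\le j<r$ and $y\in\{j,\dots,r-1\}^{D-1}$.
 The successor is $(2r+j+1,\min\{y+\mathbf1,(r-1)\mathbf1\})$.
 The only funnel site with $j=r-1$ is the \emph{root}.
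 \item \emph{Display sites} are $(3r+j,(r-1)\mathbf1+y)$ with $0\le j<r$ and $y\in\{0,\dots,j\}^{D-1}$.
 The one with $j=0$ is the successor of the root.
 For $j\ge1$, the site is a successor of $(3r+j-1,(r-1)\mathbf1+\max\{y-\mathbf1,0\})$.
\end{itemize}
Ignoring directions, this graph is a tree.
Every displacement lies in $\{1\}\times\{0,1\}^{D-1}$.
Each funnel site has between $1$ and $2^{D-1}$ predecessors, and there are $\sum_{j=1}^rj^{D-1}\ge r^D/D$ display sites.

\medskip
\noindent\textbf{Local states.}
Every site has a primary qubit.
The ancilla of a track site is either empty or holds a token.
A token is \emph{ordinary} or \emph{final}, and it is \emph{clean} or \emph{spoiled}.
A test site also has a probe qubit.
The ancilla of a funnel site consists of a clean or spoiled flag and a counter, which saturates at $2^{D-1}$.
We call the ancillas \emph{blank} if there are no tokens, all probes are in $\ket0$, all counters are zero and all flags are clean.

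In the reference state, all primary qubits are in $\ket0$.
The ancillas are blank, except that each track is \emph{loaded} with $m$ clean tokens at levels $0,w,\dots,(m-1)w$.
All these levels are below $r$.
The token at level $0$ is final and the others are ordinary.

\medskip
\noindent\textbf{Gates.}
Each site with successors is the source of one gate, whose targets are those successors.
\begin{itemize}
 \item If a track site holds a token, its gate removes the token and hands it to the successor.
 At a test site the token is first spoiled if the probe was measured as $1$, and the probe is reset to $\ket0$.
 \item An empty track site stores a token handed to it.
 If the site is occupied, there is a \emph{collision}: the incoming token replaces the old one and is spoiled.
 \item A funnel site absorbs a token handed to it.
 It spoils its flag if the token is spoiled, and increments its counter if the token is final.
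 \item If the counter of a funnel site equals its number of predecessors, its gate hands a final token with the site's flag to the successor, and makes the site blank.
 The root hands on no token.
 Instead, if its flag was clean and $b=1$, it sets the primary qubit of its successor to $\ket1$.
 \item If the primary qubit of a display site is measured as $1$, its gate sets the primary qubits of its successors to $\ket1$.
\end{itemize}
For all other outcomes, a gate does nothing after its measurement.
The only Hamiltonians are at the test sites, and they are
\begin{align*}
 H_u=(x_u-a_u)\,\Pi_u\otimes X_u.
\end{align*}
Here $\Pi_u$ projects onto the presence of a token, and $X_u$ is the Pauli operator on the probe.
The local dimension, range and strength are bounded in terms of $D$, and the generator is affine in $x$.

\begin{lemma}[Freezing Time]\label{Lemma:Freeze}
Restrict $G_r$ to any cube.
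Suppose that the remaining gates form at most $S$ directed paths, each with at most $j$ gates.
Then, for all $x,a,b$, the probability that the trajectory changes after time $t$ is at most $S\Pr[\Gamma_j>t]$.
The steady state is a product of a primary state and an ancilla state.
If the cube contains all of $G_r$, the ancillas end blank.
\end{lemma}
\begin{proof}
For each remaining gate $u$, let $\tau_u^-$ be the maximum of $\tau_{u'}$ over its remaining predecessors $u'$, or zero if there are none.
Let $\tau_u$ be the first ring of $u$ after $\tau_u^-$.
We claim that the term of $u$ has no effect after $\tau_u$.
By induction on the level, site $u$ receives nothing new after $\tau^-_u$.
At $\tau_u$, a track site becomes empty, which also switches off its Hamiltonian.
A funnel site with a full counter acts and resets the counter, and otherwise it never acts again.
A display site passes on its final value.
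This proves the claim.
A site whose gate was dropped has no Hamiltonian, so the trajectory is constant after $\max_u\tau_u$.

The time $\tau_u^-$ depends only on clocks at lower levels.
The increments $\tau_u-\tau_u^-$ are therefore independent exponential variables of mean one.
Since $\max_u\tau_u$ is the largest sum of increments along a directed path, a union bound gives the first statement.

Suppose that all track and funnel gates remain.
Tokens cannot overtake, so the final token is never replaced and is the last to leave its track.
Every funnel site then acts exactly once, after all its input has arrived, and the ancillas end blank.
If instead one of these gates is missing, the root never acts and the primary qubits stay in $\ket0$.
In either case one of the two subsystems ends in a fixed pure state.
\end{proof}

Now let the cube contain all of $G_r$.
We say that the machine \emph{accepts} if the root acts with a clean flag, and we write $P_a(x)$ for the probability of this event.
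It does not depend on $b$.

\begin{lemma}[Acceptance Probability]\label{Lemma:Accept}
If $x=a$ on the test sites, then $P_a(x)=1-o(1)$ as $r\to\infty$, uniformly in $a$.
For every $x$, and $a$ uniform on $[-1,1]^{r^D}$,
\begin{align*}
 \E_a[P_a(x)]\le p_r\coloneqq(3/\sqrt m)^{r^D}=\exp(-\Omega(r^D\log r)).
\end{align*}
\end{lemma}
\begin{proof}
A token that replaces another is itself spoiled.
So if any token is ever spoiled, a spoiled token reaches the funnel no later than the final token of that track.
Hence the machine accepts exactly when there is no collision and every probe is measured as $0$.

Until the first collision on a track, we can generate its evolution as follows.
Give each token an independent exponential holding time of mean one at each site.
If the holding time at a test site $u$ is $\tau$, let the probe give $0$ with probability $\cos^2((x_u-a_u)\tau)$, independently of everything else.
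With $z=x_u-a_u\in[-2,2]$, a single test is passed with probability
\begin{align*}
 \int_0^\infty e^{-\tau}\cos^2(z\tau)\,d\tau=1-\frac{2z^2}{1+4z^2}\le e^{-2z^2/17}.
\end{align*}
Acceptance requires all $m$ tokens to pass at every test site of their track.
Thus $P_a(x)\le\prod_ue^{-2m(x_u-a_u)^2/17}$.
The average of each factor over $a_u$ is at most $\frac12\sqrt{17\pi/(2m)}\le3/\sqrt m$, which proves the second statement.

If $x=a$, the probes never rotate, and we only have to exclude collisions.
Let $S_{i,h}$ be the sum of the holding times of token $i$ at levels $iw,\dots,h-1$, for $iw\le h\le2r$.
It has mean $h-iw\le2r$.
By Bernstein's inequality, it deviates from its mean by more than $w/3$ with probability at most $2e^{-cw^2/r}=e^{-\Omega(\sqrt r)}$.
There are $\poly(r)$ such sums over all tracks, so with probability $1-o(1)$ none deviates this much.
In that case $S_{i,h}-S_{i+1,h+1}\ge w/3-1>0$ for $(i+1)w\le h<2r$.
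Every token then leaves each site before the token behind it arrives.
\end{proof}

\subsection{Hardness Above the Light-Crossing Time}

\begin{proof}[Proof of Theorem~\ref{Theorem:Above}]
For each sufficiently large power of two $r$, place a loaded copy of $G_r$ in $[4r,8r)^D$.
These cubes are disjoint.
All other sites are idle, with primary qubit in $\ket0$.
Our class consists of all choices of the passwords and bits.
With open boundary conditions these are uniform families satisfying (a).

\medskip
\noindent\textbf{Light cone and mixing.}
The graph is a forest, so a directed path is determined by its endpoints.
Lemma~\ref{Lemma:Cascade} therefore gives the light cone $(1,0)$.
A cube of side $s$ contains at most $s^{2D}$ directed paths.
Each has at most $s$ gates, since the level increases at every step.
By Lemma~\ref{Lemma:Freeze} and Eq.~\eqref{Eq:Gamma},
\begin{align*}
 d_Q(t)\le2s^{2D}(1-\gamma)^{-s}e^{-\gamma t}.
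\end{align*}
Given $\theta>1$, choose $\gamma>0$ so small that $-\log(1-\gamma)<\theta\gamma$.
The prefactor is then at most $Ke^{\gamma\theta s}$, which proves (b).

\medskip
\noindent\textbf{The lower bound.}
Let $r$ be the power of two with $32r\le L<64r$.
Then $\Lambda$ contains $G_r$, and $n\le(128r)^D$.
Set the passwords and bits of all other machines to zero, and let $\rho_{a,b}(x,t)$ be the resulting states.
The trajectories for $b=0$ and $b=1$ agree unless $G_r$ accepts.
So for all $t\in[0,\infty]$, ancillas included,
\begin{align*}
 \tfrac12\norm{\rho_{a,1}(x,t)-\rho_{a,0}(x,t)}_1\le P_a(x).
\end{align*}
Extend $a$ by zeros to a parameter vector.
If $b=0$, then $F_O(a,\infty)=0$.
If $b=1$ and $r$ is large, all display qubits end in $\ket1$ with probability at least $1/2$, and so
\begin{align*}
 F_O(a,\infty)\ge\frac{r^D}{2Dn}\ge\frac52\,\epsilon_D.
\end{align*}
For a successful learner, the event $\hat F_O(a,\infty)>\epsilon_D$ thus has probability at most $1/3$ when $b=0$ and at least $2/3$ when $b=1$.
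By Lemma~\ref{Lemma:Hybrid}, $\sum_i\E[P_a(x^i)]\ge1/3$ for every $a$, where the $x^i$ are the requests made when $b=0$.

When $b=0$ the primary system is always in $\ket0^{\otimes n}$, so the law of the $x^i$ does not depend on $a$.
Averaging over $a$ and using Lemma~\ref{Lemma:Accept}, we find
\begin{align}\label{Eq:Lower}
 N\ge\frac1{3p_r}=\exp(\Omega(r^D\log r)).
\end{align}
Since $r^D=\Omega(n)$, this proves (c).
The law of the $x^i$ is still independent of $a$ if the learner receives the ancillas at $t=\infty$, because those of $G_r$ are then blank.
It is also independent of $a$ if the requests are not adaptive.
This proves the two extensions stated after the theorem.

\medskip
\noindent\textbf{The symmetric cone.}
For the cone $(1,1)$ we have $t_\times=s/2$, so we need to halve the mixing time.
Give the ancilla of every site one more state, called \emph{off}.
A register that is off has no Hamiltonian, ignores its input and hands nothing on.
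Switching a register off overwrites its ancilla and leaves its primary qubit alone.

Add to each site a second register, an ancillary bit $W_u$ that starts at $0$, and two new gates, one for each sign.
If $W_u=1$, the gate sets $W_{u\pm e_1}=1$ and switches off the first register of $u\pm e_1$.
On the two faces of the cube normal to $e_1$, add a boundary gate at each site $u$.
It sets $W_u=1$ and switches off the first register of $u$, whatever the outcome of measuring $W_u$.

A self-avoiding directed path now consists of a straight run through the bits $W$, at most one edge into a machine, and a path in that machine.
There are polynomially many of each length with a given endpoint, so Lemma~\ref{Lemma:Cascade} gives the cone $(1,1)$.
Each half of each line parallel to $e_1$ is switched off once $\lceil s/2\rceil$ given gates have rung in order.
Nothing changes once every site is off, and hence
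\begin{align*}
 d_Q(t)\le4s^{D-1}(1-\gamma)^{-\lceil s/2\rceil}e^{-\gamma t}.
\end{align*}
This gives (b) with $v=2$.

If a token is lost to a site that is off, the final token of its track cannot get past that site either.
If a funnel site is switched off before it acts, the root never acts.
So acceptance still requires that there be no collision and that every test be passed, and the bound on $\E_a[P_a(x)]$ still holds.
Without the new gates, $G_r$ freezes by time $8r$ except with probability $(4r)^{2D}\Pr[\Gamma_{4r}>8r]=o(1)$.
It lies at distance at least $24r$ from both faces.
Hence none of its sites is switched off by time $8r$, except with probability $2(4r)^{D-1}\Pr[\Gamma_{24r}\le8r]=o(1)$.
At $x=a$ and $b=1$, all display qubits thus still end in $\ket1$ with probability at least $1/2$.
The final state of the ancillas is again fixed, and the proof of Eq.~\eqref{Eq:Lower} goes through.

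\medskip
\noindent\textbf{The upper bound.}
For fixed $\epsilon$, Condition~\ref{Cond:Theta} gives a settling time $T=O(s)$.
Proposition~\ref{Prop:Learn} with $V\le n$ then gives $N=2^{O(n\log n)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Chain}]
Label the qubits of the chain $1,\dots,s$.
A boundary gate resets qubit $1$ to $\ket1$.
For $u<s$, gate $u$ measures qubit $u$, with outcome $z$, and overwrites qubit $u+1$ with $\ket{zc}$.
Here $c$ is a fresh random bit of mean $(1+x_u)/2$.
The gate into the last site writes $\ket{bzc}$ instead, where $b\in\{0,1\}$ labels the family.
The reference state is $\ket0^{\otimes s}$.
Both families are uniform with $r_0=2$, and they have light cone $(1,0)$ by Lemma~\ref{Lemma:Cascade}.

Once all $s$ gates have rung in order, the state no longer depends on the initial state.
So the steady state is unique, and the trace distance to it is at most $\Pr[\Gamma_s>t]$.
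Chebyshev's inequality bounds the mixing time by $s+2\sqrt s$.
Since Eq.~\eqref{Eq:Gamma} holds for every $\gamma<1$, the gap is at least $1$.

The trajectories of the two families differ only in the last qubit.
That qubit can be $1$ only if $s-1$ independent bits $c$, one from each gate $u<s$, were all $1$.
We may therefore take $P(x)=\prod_{u<s}(1+x_u)/2$ in Lemma~\ref{Lemma:Hybrid}, and its mean for uniform $x$ is $2^{1-n}$.
At $x=(1,\dots,1)$, the last qubit of the steady state is $\ket b$.
A successful learner thus identifies $b$ with probability at least $2/3$, which requires $N2^{1-n}\ge1/3$.
\end{proof}

\subsection{The Accuracy Requirement}

\begin{proof}[Proof of Theorem~\ref{Theorem:Accuracy}]
The class is indexed by signs $a_u\in\{\pm1\}$ for $u<0$.
The ancilla of each site $u<0$ is empty or holds a token, which is clean or spoiled.
If there is a token, the gate at $u$ removes it, spoils it with probability $(1-a_ux_u)/2$, and overwrites the ancilla of $u+1$ with it.
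For $u=-1$ the token is discarded instead, and the primary qubit at $0$ is overwritten with $\ket1$ if the token is clean and with $\ket0$ otherwise.
In the reference state, all primary qubits are in $\ket0$.
For each $j\ge1$, site $-2^j$ holds a clean token with probability $1/j$, independently, and all other sites are empty.
Lemma~\ref{Lemma:Cascade} gives the light cone $(1,0)$.

\medskip
\noindent\textbf{Mixing.}
Let $Q$ have side $s$, and let $t\ge\max\{\theta s,4\}$.
A token starting at $-2^j$ makes at most $2^j$ steps.
The sites $-2^j$ with $2^j>t/2$ are more than $\theta s/2$ apart, so $Q$ contains at most $1+2/\theta$ of them.
Each is occupied with probability at most $1/\log_2(t/2)$.
There are at most $s\le t/\theta$ other tokens.
By Eq.~\eqref{Eq:Gamma} with $\gamma=1/2$, each of them moves after time $t$ with probability at most $(2/e)^{t/2}$.
Therefore $d_Q(t)\le C_\theta/\log(2+t)$, and the case $t<4$ is covered by increasing $C_\theta$.

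\medskip
\noindent\textbf{The lower bound.}
Let $\ell=\lfloor\log_2L\rfloor$ and $O=\ket1\!\bra1_0$.
The leftmost token in $\Lambda$ is never overwritten, and it is the last to reach the origin.
It starts at $-2^j$ with probability $\frac1j\prod_{i=j+1}^\ell(1-\frac1i)=\frac1\ell$.
Hence
\begin{align*}
 F_O(x,\infty)=\frac1\ell\sum_{j=1}^\ell\ \prod_{u=-2^j}^{-1}\frac{1+a_ux_u}2.
\end{align*}
Let $j_0=\lfloor(1-3\epsilon)\ell\rfloor$.
Take $a_u=1$ for $u\ge-2^{j_0}$, and choose the other signs uniformly at random.
Let $a'$ be $a$ with the random signs reversed.
Then $F_O(a,\infty)=1$ and $F_O(a',\infty)=j_0/\ell\le1-3\epsilon$.
A successful learner therefore has $\hat F_O(a,\infty)>\hat F_O(a',\infty)$ with probability at least $2/3$.

Let $\sigma(x,t)$ be the primary state obtained when all tokens with $j>j_0$ start out spoiled.
It does not depend on $a$.
Since $(a,a')$ and $(a',a)$ have the same law, a learner run on $\sigma$ satisfies the inequality above with probability at most $1/2$.
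The true primary system differs from $\sigma$ only if a token with $j>j_0$ crosses $I=[-2^{j_0+1},-2^{j_0})$ and stays clean.
We may thus apply Lemma~\ref{Lemma:Hybrid} with $P(x)=\ell\prod_{u\in I}(1+a_ux_u)/2$.
Averaging over $a$ gives $N\ell\,2^{-|I|}\ge1/6$.
As $|I|=2^{j_0}=\Omega(n^{1-3\epsilon})$, the theorem follows.
\end{proof}

\subsection{Size-Dependent Ancilla States}

\begin{proof}[Proof of Theorem~\ref{Theorem:Size}]
Let $r$ be the power of two with $T_f/64<r\le T_f/32$.
Since $\log n\le T_f\le s$, the number $r$ tends to infinity with $n$, and $\Lambda$ contains $G_r$.
Load $G_r$ only, and leave all other ancillas blank.
The other machines then never move.
Lemma~\ref{Lemma:Freeze} and Eq.~\eqref{Eq:Gamma} give, for large $n$,
\begin{align*}
 d_\Lambda(t)\le2(4r)^{2D}\,2^{4r}e^{-t/2}\le e^{3r}e^{-t/2}\le f(n)e^{-t/2}.
\end{align*}
Let $O$ be the projector $\ket1\!\bra1$ on the first display site of $G_r$.
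Then $F_O(a,\infty)$ is $0$ for $b=0$ and at least $1/2$ for $b=1$, so precision $1/5$ is enough to tell the two apart.
The proof of Eq.~\eqref{Eq:Lower} gives $N=\exp(\Omega(T_f^D\log T_f))$ for active learners.

Conversely, the mixing bound gives a settling time $O(T_f)$.
By Proposition~\ref{Prop:Learn}, a passive learner needs at most $\exp(O(T_f^D\log T_f))\log n$ samples.
The factor $\log n\le T_f$ can be absorbed into the exponent.

Finally, let $f(n)=n$.
The mixing bound shows that $\ket0^{\otimes n}$ is driven to each primary steady state with error $ne^{-t/2}$, and the ancillas begin and end in product states.
Resetting every qubit to $\ket0$ at rate one drives any state back with error at most $2ne^{-t}$.
All the steady states thus lie in the phase of $\ket0^{\otimes n}$, in the sense of \cite[Definition II.1]{ORSW23b}.
\end{proof}

\end{document}
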